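\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\FF}{\mathcal{F}}

\begin{document}

\begin{frontmatter}

\title{Sharp deviation inequalities for martingales with bounded quadratic characteristic under unconditional tail assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the largest tail that a martingale can have, given a bound on its quadratic characteristic and a bound on the distribution of its largest increment. The answer holds for every such distribution. It is exact up to a factor $1\pm\varepsilon$ in the deviation and a factor depending only on $\varepsilon$ in the probability. For martingale differences with conditional variances at most one and marginal tails at most $\exp\{-t^\beta\}$, we obtain
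$\PP(S_n\geq nx)\leq\exp\{-(1+o(1))(\beta^{-1}xn\log n)^{\beta/(1+\beta)}\}$,
and a stationary ergodic sequence attains this bound. Under the same variance condition, the one-big-jump upper bound of the independent case holds for the tails $\exp\{-c\log^2t/\log\log t\}$ when $c<1/2$, and can fail when $c>1/2$. We apply the results to linear regressions.
\end{abstract}

\begin{keyword}
Martingales; Large deviations; Freedman's inequality; Fuk--Nagaev inequality; One big jump; Linear regressions
\MSC Primary 60G42, 60E15, 60F10; Secondary 60G10, 62J05.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Let $(\xi_i)_{i\geq1}$ be i.i.d.\ centered random variables with finite variance, and let $S_n=\xi_1+\dots+\xi_n$. For many heavy tails, a large value of $S_n$ comes from a single summand: for $x>0$,
\begin{equation}\label{nag}
\PP(S_n\geq nx)\sim n\,\PP(\xi_1\geq nx),\qquad n\to\infty .
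\end{equation}
This holds for regularly varying tails, for lognormal tails, and for the Weibull tails $\exp\{-t^\beta\}$ with $\beta<1/2$. On the logarithmic scale it holds for all $\beta<1$. See A.~V.~Nagaev \cite{N69} and Denisov, Dieker and Shneer \cite{DDS}.

Now let $(\xi_i,\FF_i)_{i\geq1}$ be martingale differences. Lesigne and Voln\'y \cite{LV} showed that moment assumptions alone give much slower rates. Fan \cite{F15} recovered the rates of the independent case by bounding sums of \emph{conditional} moments. He also considered a mixed assumption, in which only the variances are controlled conditionally and the higher moments are unconditional (Theorems 2.3, 3.2 and 3.4 of \cite{F15}). These results need more integrability. A moment of order $p+\delta$ replaces one of order $p$, and the assumption $\sup_i\EE[\exp\{|\xi_i|^\beta\}]<\infty$ gives the rate $\exp\{-cn^{\alpha}\}$, where
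\begin{equation}\label{alpha}
\alpha=\frac{\beta}{1+\beta}.
\end{equation}
This rate is due to Fan, Grama and Liu \cite{FGLb}. Their example showing that the power $\alpha$ is optimal has unbounded conditional variances.

The bounds under the mixed assumption all come from Freedman's inequality \cite{Fr} with one truncation (cf.\ Haeusler \cite{H84} and \cite{FGLa}). If the quadratic characteristic satisfies $\langle S\rangle_n\leq v$, then for all $x,y>0$,
\begin{equation}\label{trunc}
\PP\Big(\max_{k\leq n}S_k\geq x\Big)\leq\exp\Big\{-\frac{x^2}{2(v+xy/3)}\Big\}+\PP\Big(\max_{i\leq n}\xi_i>y\Big).
\end{equation}
We ask how much of the loss is real. What is the best bound that follows from $v$ and the whole distribution of $\max_i\xi_i$?

Theorem \ref{main} answers this for every distribution, up to a factor $1\pm\varepsilon$ in $x$ and a factor $C_\varepsilon$ in the probability. The extremal martingales perform a \emph{cascade} of jumps, each of which is attempted only after the previous one has occurred.

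Here is a heuristic description for unit conditional variances and the tail $e^{-t}$. Suppose that a jump of size $y$ has just occurred, an event of probability about $e^{-y}$. At each of the next $y/\log y$ steps, the variance bound allows a jump of size $y'\approx y+\log y$ with conditional probability of order $y^{-2}$. The unconditional probability of this second jump is about $e^{-y}/y\approx e^{-y'}$, so the tail assumption allows it too. Continuing up to size $t$, we collect jumps of total size $t^2/(2\log t)$ at the price $e^{-t}$ of the last one. This suggests the rate $\exp\{-\sqrt{xn\log n}\,\}$ for $\PP(S_n\geq nx)$.

Our second aim is to prove that such rates are exact, even for stationary ergodic sequences. Assume $\EE[\xi_i^2|\FF_{i-1}]\leq1$ and $\PP(\xi_i\geq t)\leq e^{-r(t)}$ for all $i$ and all large $t$. For $r(t)=t^\beta$, $\beta>0$, we obtain
\begin{equation}\label{intro}
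\limsup_{n\to\infty}\frac{1}{(n\log n)^\alpha}\log\PP\Big(\max_{k\leq n}S_k\geq nx\Big)\leq-\Big(\frac x\beta\Big)^{\alpha}.
\end{equation}
For $r(t)=\log^2t/(2\sigma^2)$, the bound is $n^{1+o(1)}\exp\{-r((1-e^{-\sigma^2})nx)\}$. Both bounds are attained by stationary ergodic sequences with conditional variances identically equal to one. For $r(t)=c\log^2t/\log\log t$, the upper bound $(1+o(1))ne^{-r(nx)}$ suggested by (\ref{nag}) holds if $c<1/2$ and can fail if $c>1/2$.

Our upper bounds start from the first passage argument behind Burkholder's good-$\lambda$ inequality \cite{B73}. Hitczenko \cite{Hi} and Pinelis \cite{P94} combined that argument with exponential bounds to obtain Rosenthal inequalities with constants of optimal order. Related tail bounds are given by S.~V.~Nagaev \cite{N07} and Fan and Giraudo \cite{FG}. Under a two-sided tail assumption, the speed in (\ref{intro}) can be extracted from Theorem 4.1 of \cite{P94}, with a constant that is not sharp. We change the truncation level at each passage, in a way that a martingale can match. To our knowledge, the resulting two-sided estimate, the exact constants, the stationary examples and the threshold for the one-big-jump bound are new.

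Section \ref{s2} states the results and Section \ref{s3} applies them to linear regressions. Sections \ref{s4}--\ref{s8} contain the proofs.

\section{Main results}\label{s2}

Let $(\xi_i,\FF_i)_{i=1,\dots,n}$ be real square integrable martingale differences. Write
\[
S_k=\sum_{i=1}^k\xi_i,\qquad\langle S\rangle_k=\sum_{i=1}^k\EE[\xi_i^2|\FF_{i-1}],\qquad\xi^*=\max_{1\leq i\leq n}\xi_i,
\]
and
\[
P_S(x,v)=\PP\big(S_k\geq x\text{ and }\langle S\rangle_k\leq v\text{ for some }k\in[1,n]\big).
\]
Let $g(\lambda,y)=(e^{\lambda y}-1-\lambda y)/y^2$. For $\mu,y>0$, set $\kappa(\mu,y)=1/\lambda$, where $\lambda$ is the positive root of $g(\lambda,y)=\mu\lambda$. We check in Section \ref{s4} that
\begin{equation}\label{kb}
\frac1{2\mu}\leq\kappa(\mu,y)\leq\frac1{2\mu}+\frac y3 .
\end{equation}

We begin with an explicit inequality that uses several truncation levels.

\begin{theorem}\label{multi}
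Let $\mu,v$ and $y_j,d_j$, $1\leq j\leq m$, be positive numbers, and set
\begin{equation}\label{qj}
q_j=\min\Big\{e^{-d_j/\kappa(\mu,y_j)},\ \frac1{1+\mu d_j}\Big\}.
\end{equation}
Then for all $x\geq\mu v+\sum_{j=1}^m(y_j+d_j)$,
\[
P_S(x,v)\leq\sum_{j=1}^mq_1\cdots q_{j-1}\,\PP(\xi^*>y_j)+q_1\cdots q_m .
\]
\end{theorem}

Geometric levels give an inequality of Fuk--Nagaev type \cite{FN}.

\begin{corollary}\label{fn}
Let $p\geq2$. For all $x,z,v>0$,
\[
P_S(x+z,v)\leq\exp\Big\{-\frac{x^2}{2v}\Big\}+2\Big(\frac{p+5}{2z}\Big)^p\sum_{i=1}^n\EE[(\xi_i^+)^p].
\]
\end{corollary}

Corollary 2.2 of \cite{F15} and the later inequalities of Rio \cite{R17} and Mollenhauer and Fiedler \cite{MF} use conditional moments of order $p$. Theorem 2.3 of \cite{F15} uses unconditional moments of order $p+\delta$. Corollary \ref{fn} shows that neither is needed, at the price of the constant in the polynomial term. The polynomial rate without the Gaussian term was known under unconditional assumptions; see \cite{FG}.

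We turn to arbitrary tails. Let $Y$ be a random variable with values in $(0,\infty)$, and put
\[
R(t)=-\log\PP(Y\geq t),\qquad Q(s)=\sup\{t:R(t)\leq s\},\qquad s,t>0 .
\]
Let $\Pi(x,v)$ be the supremum of $P_S(x,v)$ over all $n$ and all martingales such that
\begin{equation}\label{dom}
\PP(\xi^*\geq t)\leq\PP(Y\geq t)\qquad\text{for all }t>0 .
\end{equation}

A \emph{cascade} is a finite sequence of pairs of positive numbers $(y_j,v_j)_{1\leq j\leq m}$, called steps. Steps are numbered backwards in time, so that $y_1$ is the last jump. Let
\[
I(u)=\Big(1+\frac1u\Big)\log(1+u)-1,\qquad I_j=I(y_j^2/v_j).
\]
The \emph{height} of the cascade is $\sum_jy_j$, its \emph{variance} is $\sum_jv_j$, and its \emph{cost} is
\[
\max\bigg\{\sum_{i=1}^mI_i,\ \max_{1\leq j\leq m}\Big(R(y_j)+\sum_{i<j}I_i\Big)\bigg\}.
\]
Thus the tail assumption is charged for at most one step, and the later steps are charged only through their variances. The empty cascade has height, variance and cost zero. Let $J(x,v)$ be the infimum of the costs of cascades with height at least $x$ and variance at most $v$.

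\begin{theorem}\label{main}
For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that for every $Y$ and all $x,v>0$,
\[
C_\varepsilon^{-1}\exp\big\{-J((1+\varepsilon)x,v)\big\}\leq\Pi(x,v)\leq C_\varepsilon\exp\big\{-J((1-\varepsilon)x,v)\big\}.
\]
The lower bound remains true if only martingales with $\langle S\rangle_n\leq v$ are allowed.
\end{theorem}

No regularity of the law of $Y$ is assumed. Up to the size of one jump, the variational problem can be solved explicitly. Define
\begin{equation}\label{G}
G(L,v)=\min_{\mu>0}\Big\{\mu v+\int_0^L\kappa(\mu,Q(s))\,ds\Big\}.
\end{equation}

\begin{theorem}\label{quant}
For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that for every $Y$ and all $L,x,v>0$,
\begin{align*}
\Pi(x,v)&\leq C_\varepsilon e^{-L}&&\text{if }x\geq(1+\varepsilon)\big(G(L,v)+Q(L)\big),\\
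\Pi(x,v)&\geq C_\varepsilon^{-1}e^{-L}&&\text{if }x\leq(1-\varepsilon)\big(G(L,v)-Q(L)\big).
\end{align*}
\end{theorem}

By (\ref{kb}),
\begin{equation}\label{Gb}
\sqrt{2vL}\leq G(L,v)\leq\sqrt{2vL}+\frac13\int_0^LQ(s)\,ds .
\end{equation}
The single truncation (\ref{trunc}) leads to a term of order $LQ(L)$ in place of this integral.

For Weibull tails we obtain the exact logarithmic asymptotics. From now on, $\beta>0$ is fixed and $\alpha$ is given by (\ref{alpha}). Let $G_0$ be the function (\ref{G}) with $Q(s)=s^{1/\beta}$, and let $\Lambda=\Lambda(x,v)$ be the unique solution of $G_0(\Lambda,v)=x$.

\begin{corollary}\label{weib}
Let $\PP(Y\geq t)=\min\{1,De^{-t^\beta}\}$. Let $x>0$, $v\geq1$ and $D\geq1$ vary so that $x^2/v\to\infty$ and $\log D=o(\Lambda)$. Then $-\log\Pi(x,v)\sim\Lambda$. Moreover,
\[
\Lambda\sim\begin{cases}
\dfrac{x^2}{2v}&\text{if }x^{2-\alpha}/v\to0,\\[3mm]
\Big(\dfrac x\alpha\log\dfrac{x^{2-\alpha}}v\Big)^{\alpha}&\text{if }x^{2-\alpha}/v\to\infty .
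\end{cases}
\]
\end{corollary}

The martingales defining $\Pi(x,v)$ have arbitrary length and may depend on $x$ and $v$. We next consider one infinite sequence. Let $r$ be continuous and strictly increasing to infinity on some half-line. Denote by $\mathcal M(r)$ the class of martingale differences $(\xi_i,\FF_i)_{i\geq1}$ such that
\[
\EE[\xi_i^2|\FF_{i-1}]\leq1\ \text{ for all }i,\qquad\sup_i\PP(\xi_i\geq t)\leq e^{-r(t)}\ \text{ for all large }t .
\]
A member of $\mathcal M(r)$ is called a \emph{stationary model} if it is stationary, ergodic and conditionally symmetric, and $\EE[\xi_i^2|\FF_{i-1}]=1$ for all $i$.

\begin{theorem}\label{ldp}
Assume $r(t)\sim t^\beta$. Every member of $\mathcal M(r)$ satisfies (\ref{intro}) for all $x>0$. There is a stationary model in $\mathcal M(r)$ such that for all $x>0$,
\[
\lim_{n\to\infty}\frac1{(n\log n)^\alpha}\log\PP(S_n\geq nx)=-\Big(\frac x\beta\Big)^\alpha .
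\]
\end{theorem}

The choice $r(t)=t^\beta+t^{\beta/2}$ gives an extremal sequence with $\EE[\exp\{|\xi_1|^\beta\}]<\infty$. In particular, under Cram\'er's condition and bounded conditional variances, the optimal speed is $\sqrt{n\log n}$. It lies between the speed $n^{1/3}$ of \cite{LV} and the speed $n$ of the independent case.

For lognormal tails, the jumps of the cascade are asymptotically geometric.

\begin{theorem}\label{logn}
Assume $r(t)=\log^2t/(2\sigma^2)+o(\log t)$ with $\sigma>0$. Every member of $\mathcal M(r)$ satisfies, for all $x>0$,
\[
\PP\Big(\max_{k\leq n}S_k\geq nx\Big)\leq n^{1+o(1)}\exp\big\{-r\big((1-e^{-\sigma^2})nx\big)\big\}.
\]
There is a stationary model in $\mathcal M(r)$ for which, for all $x>0$, the probability $\PP(S_n\geq nx)$ is equal to an expression of this form.
\end{theorem}

This exceeds $ne^{-r(nx)}$ by a positive power of $n$. The one-big-jump bound already breaks down for slightly heavier tails.

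\begin{theorem}\label{thr}
Assume that $r$ is continuously differentiable, and put $\rho(t)=tr'(t)\log\log t/\log t$.

(i) If $\limsup_{t\to\infty}\rho(t)<1$, then every member of $\mathcal M(r)$ satisfies, for all $x>0$,
\[
\PP\Big(\max_{k\leq n}S_k\geq nx\Big)\leq(1+o(1))\,ne^{-r(nx)} .
\]

(ii) If $\liminf_{t\to\infty}\rho(t)>1$, then there is a stationary model in $\mathcal M(r)$ such that $\PP(S_n\geq nx)/(ne^{-r(nx)})\to\infty$ for all $x>0$.
\end{theorem}

For $r(t)=c\log^2t/\log\log t$ we have $\rho(t)\to2c$. We do not treat the boundary case $c=1/2$.

\section{Applications}\label{s3}

Consider, as in Section 3.1 of \cite{F15}, the regression $X_k=\theta\phi_k+\varepsilon_k$, $1\leq k\leq n$. The design $(\phi_k)$ is independent of the noise $(\varepsilon_k)$, and $\Phi_n=\sum_{k=1}^n\phi_k^2>0$ a.s. The noise is a martingale difference sequence in its own filtration, with conditional variances at most $V$. The least-squares estimator is $\theta_n=\Phi_n^{-1}\sum_{k=1}^n\phi_kX_k$.

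\begin{theorem}\label{reg1}
Let $p\geq2$ and assume $\EE[|\varepsilon_k|^p]\leq B$ for all $k$. Then for all $x,z>0$,
\[
\PP\Big(\pm(\theta_n-\theta)\sqrt{\Phi_n}\geq x+z\Big)\leq\exp\Big\{-\frac{x^2}{2V}\Big\}+2B\Big(\frac{p+5}{2z}\Big)^p\sum_{k=1}^n\EE\bigg[\frac{|\phi_k|^p}{\Phi_n^{p/2}}\bigg].
\]
\end{theorem}

The assumptions are weaker than those of Theorems 3.3 and 3.4 of \cite{F15}. The last sum is at most one, and equals $n^{1-p/2}$ for a constant design.

\begin{theorem}\label{reg2}
Assume $\EE[\exp\{|\varepsilon_k|^\beta\}]\leq B$ and $|\phi_k|\leq1$ for all $k$, and $\Phi_n\geq N$ a.s. Then for each $x>0$,
\[
\PP\big(\pm(\theta_n-\theta)\geq x\big)\leq\exp\Big\{-(1+o(1))\Big(\frac x\beta N\log N\Big)^\alpha\Big\},\qquad N\to\infty,
\]
where $o(1)$ depends only on $N,x,\beta,B$ and $V$. For $V=1$ and some finite $B$, the bound is attained by the design $\phi_k=1$, with $N=n$, and a stationary ergodic noise.
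\end{theorem}

\section{Proofs of Theorem \ref{multi} and Corollary \ref{fn}}\label{s4}

Let $c(u)$ be the inverse of the increasing convex function $c\mapsto(e^c-1-c)/c$. It is smooth, increasing and concave, with $c(0+)=0$ and $c(u)\sim\log u$ as $u\to\infty$. We have $\kappa(\mu,y)=y/c(\mu y)$. Hence $\kappa$ is convex and strictly decreasing in $\mu$, the product $\mu\kappa$ increases in $\mu$, and both $\kappa$ and $y/\kappa$ increase in $y$. The bounds (\ref{kb}) follow from $e^c-1-c\geq c^2/2$ and, for $c<3$, from $e^c-1-c\leq c^2/(2-2c/3)$.

For fixed $\mu>0$, put $Z_k=S_k-\mu\langle S\rangle_k$, with $Z_0=0$, and
\[
\psi(a)=\PP\Big(\max_{0\leq k\leq n}Z_k\geq a\Big).
\]
We use two classical facts. The inequality of Dubins and Savage \cite{DS} states that
\begin{equation}\label{ds}
\psi(d)\leq\frac1{1+\mu d},\qquad d>0 .
\end{equation}
The estimate underlying Freedman's inequality \cite{Fr} states that $\eta_i=\xi_i\mathbf 1_{\{\xi_i\leq y\}}$ satisfies
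\begin{equation}\label{fr}
\EE[e^{\lambda\eta_i}|\FF_{i-1}]\leq\exp\big\{g(\lambda,y)\EE[\xi_i^2|\FF_{i-1}]\big\},\qquad\lambda,y>0 .
\end{equation}

\begin{lemma}\label{iter}
With the notation (\ref{qj}), for all $a\geq0$,
\[
\psi\Big(a+\sum_{j=1}^m(y_j+d_j)\Big)\leq\sum_{j=1}^mq_1\cdots q_{j-1}\PP(\xi^*>y_j)+q_1\cdots q_m\,\psi(a).
\]
\end{lemma}

\noindent\emph{Proof.} By induction it suffices to take $m=1$, and we drop the index. Let $\tau$ be the first $k\geq0$ with $Z_k\geq a$. On the event $\{\xi^*\leq y,\ \max_kZ_k\geq a+y+d\}$ we have $\tau\leq n$ and $Z_\tau\leq a+y$. Therefore $Z_k-Z_\tau\geq d$ for some $k>\tau$, and the same holds with $\xi_i$ replaced by $\eta_i$ in $S$.

Condition on $\FF_\tau$. By (\ref{ds}), the event has conditional probability at most $1/(1+\mu d)$. By (\ref{fr}) with $\lambda=1/\kappa(\mu,y)$, the process
\[
\exp\Big\{\lambda\sum_{\tau<i\leq k}\big(\eta_i-\mu\EE[\xi_i^2|\FF_{i-1}]\big)\Big\}
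\]
is a supermartingale. The maximal inequality gives the second bound $e^{-\lambda d}$. Since $\PP(\tau\leq n)=\psi(a)$, the lemma follows.\hfill\qed

\medskip
Theorem \ref{multi} is the case $a=0$, because $P_S(x,v)\leq\psi(x-\mu v)$.

\medskip
\noindent\emph{Proof of Corollary \ref{fn}.} Put $L=x^2/(2v)$, $\mu=x/(2v)$, $K=(p+1)\log2$ and $y=2z/(p+5)$. Write $L=K_1+\dots+K_m$, where $K_j=K$ for $j<m$ and $0<K_m\leq K$. Take $y_j=2^{1-j}y$ and $d_j=K_j\kappa(\mu,y_j)$. By (\ref{kb}),
\[
\mu v+\sum_j(y_j+d_j)\leq\mu v+\frac L{2\mu}+2\Big(1+\frac K3\Big)y\leq x+z .
\]
Let $W=\sum_i\EE[(\xi_i^+)^p]$. Theorem \ref{multi} and Markov's inequality give
\[
P_S(x+z,v)\leq\sum_j2^{-(p+1)(j-1)}Wy_j^{-p}+e^{-L}\leq2Wy^{-p}+e^{-L},
\]
as required.\hfill\qed

\section{Proof of Theorem \ref{main}}\label{s5}

Since $t\mapsto\PP(Y\geq t)$ is left continuous, we have
\[
0<Q(s)<\infty,\qquad R(Q(s))\leq s,\qquad\PP(\xi^*>Q(s))\leq e^{-s},
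\]
the last under (\ref{dom}). A direct calculation gives
\begin{equation}\label{leg}
I(y^2/w)=\sup_{\lambda>0}\{\lambda y-wg(\lambda,y)\}=\sup_{\mu>0}\frac{y-\mu w}{\kappa(\mu,y)} .
\end{equation}
Moreover,
\begin{equation}\label{Ib}
\max\Big\{\frac12\log(1+u),\ \log(1+u)-1\Big\}\leq I(u)\leq\min\Big\{\frac u2,\ \log(1+u)\Big\}.
\end{equation}
Taking $m$ steps equal to $(x/m,v/m)$ and letting $m\to\infty$, we see that
\begin{equation}\label{Jb}
J(x,v)\leq x^2/(2v).
\end{equation}

We need four lemmas. The first converts a fixed loss of cost per step into a small relative loss of height.

\begin{lemma}\label{thin}
Let $M\geq2$ be an integer, let $A>0$, and let $x_j>0$ and $c_j\geq MA$ for $1\leq j\leq m$. There is a set $\mathcal K\subset\{1,\dots,m\}$ such that $\sum_{j\in\mathcal K}x_j\geq(1-1/M)\sum_jx_j$ and
\[
\sum_{i\in\mathcal K,\ i<j}(c_i+A)\leq\sum_{i<j}c_i+MA,\qquad1\leq j\leq m+1 .
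\]
\end{lemma}

\noindent\emph{Proof.} Divide the indices into consecutive groups of $M$. From each complete group, delete an index with the smallest $x_j$. A complete group then contributes no more to the left side than to the right side. The indices below $j$ form complete groups and fewer than $M$ further indices.\hfill\qed

\begin{lemma}\label{dual}
For all $L,v>0$ there is a cascade with cost at most $L$, variance at most $v$ and height at least $G(L,v)-Q(L)$.
\end{lemma}

\noindent\emph{Proof.} By (\ref{kb}), the minimum in (\ref{G}) is attained at some $\mu$. Put
\[
w(s)=-\partial_\mu\kappa(\mu,Q(s))>0,\qquad\gamma(s)=\mu w(s)+\kappa(\mu,Q(s)).
\]
Convexity allows differentiation under the integral. Thus $\int_0^Lw=v$ and $\int_0^L\gamma=G(L,v)$. Convexity also gives
\begin{equation}\label{tan}
\gamma(s)\leq\mu'w(s)+\kappa(\mu',Q(s))\qquad\text{for all }\mu'>0 .
\end{equation}
Start with $s_1=L$. While $\int_0^{s_j}\gamma>Q(L)$, define $y_j$, $s_{j+1}\in(0,s_j)$ and $v_j$ by
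\[
y_j=Q(s_j)=\int_{s_{j+1}}^{s_j}\gamma,\qquad v_j=\int_{s_{j+1}}^{s_j}w .
\]
During this process $s_j$, and hence $y_j$, stays bounded away from zero. So the process stops, with height at least $G(L,v)-Q(L)$ and variance at most $v$. Integrating (\ref{tan}) gives $y_j\leq\mu'v_j+(s_j-s_{j+1})\kappa(\mu',y_j)$ for all $\mu'$. Hence $I_j\leq s_j-s_{j+1}$ by (\ref{leg}). As $R(y_j)\leq s_j$, the cost is at most $L$.\hfill\qed

\begin{lemma}\label{small}
Assume (\ref{dom}). If $\ell>K>0$ and $x\geq(1+1/K)G(\ell,v)+\ell Q(\ell)/K$, then $P_S(x,v)\leq2e^{K-\ell}$.
\end{lemma}

\noindent\emph{Proof.} Apply Theorem \ref{multi} with the minimizer $\mu$ for $G(\ell,v)$ and
\[
m=\lceil\ell/K\rceil-1,\qquad y_j=Q(\ell-jK),\qquad d_j=(K+1)\kappa(\mu,y_j).
\]
Then $\sum_jy_j\leq\ell Q(\ell)/K$ and $\sum_jd_j\leq(1+1/K)\int_0^\ell\kappa(\mu,Q(s))ds$. Since $q_j\leq e^{-K-1}$ and $mK\geq\ell-K$, the bound is at most $e^{K-\ell}\sum_{j=0}^me^{-j}$.\hfill\qed

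\begin{lemma}\label{group}
Let $K\geq1$, and let $(y_j,v_j)$ be finitely many steps with $\sum_jI_j\leq K$. There is a finite martingale with increments at most $\max_jy_j$ and quadratic characteristic at most $\sum_jv_j$, whose final value is at least $\sum_jy_j$ with probability at least $\exp\{-\sum_jI_j-17K^{2/3}\}$.
\end{lemma}

\noindent\emph{Proof.} Put $u_j=y_j^2/v_j$. For each $j$ with $I_j\geq K^{1/3}$, use an independent increment equal to
\begin{equation}\label{two}
y_j\ \text{ with probability }\frac1{1+u_j},\qquad-\frac{v_j}{y_j}\ \text{ otherwise.}
\end{equation}
It has mean zero and variance $v_j$, and $1/(1+u_j)\geq e^{-I_j-1}$ by (\ref{Ib}). There are at most $K^{2/3}$ such indices.

For the other indices, if there are any, we use Cram\'er's change of measure. In the rest of the proof, sums run over these indices. Let $N_j$ be independent Poisson variables with means $1/u_j$ under $\PP$ and $1+1/u_j$ under $\widetilde\PP$. Under $\widetilde\PP$, the variable
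\[
T=\log\frac{d\widetilde\PP}{d\PP}=\sum\big(N_j\log(1+u_j)-1\big)
\]
has mean $\sum I_j$ and variance $\sum(I_j+1)\log(1+u_j)\leq4K^{4/3}$. Hence $\widetilde\PP(T>\sum I_j+12K^{2/3})\leq1/36$.

The variable $W=\sum y_j(N_j-1-1/u_j)$ is centered under $\widetilde\PP$. Since the Poisson means are at least one, $\widetilde\EE W^4\leq4(\widetilde\EE W^2)^2$. The Cauchy--Schwarz and H\"older inequalities give
\[
\widetilde\PP(W>0)\geq\frac{(\widetilde\EE|W|)^2}{4\widetilde\EE W^2}\geq\frac{(\widetilde\EE W^2)^2}{4\widetilde\EE W^4}\geq\frac1{16}.
\]
As $1/16-1/36>e^{-4}$, it follows that
\[
\PP\Big(\sum y_j(N_j-1/u_j)>\sum y_j\Big)>\exp\Big\{-\sum I_j-12K^{2/3}-4\Big\}.
\]
The event is open. So the inequality persists when each $N_j$ is replaced by a binomial variable with the same mean and sufficiently many summands. The centered summands, multiplied by $y_j$, are the remaining increments of the martingale.\hfill\qed

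\medskip
\noindent\emph{Proof of the upper bound.} Assume (\ref{dom}). Replacing $\xi_i$ by $\xi_i\mathbf 1_{\{\langle S\rangle_i\leq v\}}$, we may also assume $\langle S\rangle_n\leq v$. Fix an integer $M\geq2$ and put
\[
\delta=1/M,\qquad A=1+3\log M,\qquad U=M^2e^{MA+1},\qquad K=MU .
\]
Let $L=J(x,v)-MA-1$. We prove that
\begin{equation}\label{goal}
P_S\bigg(\Big(4\delta+\frac{(1+\delta)^2}{1-\delta}\Big)x,\ v\bigg)\leq4e^{K-L}.
\end{equation}
For $M$ large, this gives the upper bound of the theorem. We may assume $L>0$.

\emph{Step 1: the large jumps.} Take $\mu=\delta x/v$ in the definition of $\psi$, and put $b(y)=\log(1+\delta\mu y)-1$. By (\ref{Ib}),
\begin{equation}\label{cmp}
I(y^2/w)\leq b(y)+A\qquad\text{for }w=\delta vy/x .
\end{equation}
Start with $s_1=L$. While $s_j>b(x)$ and $b(Q(s_j))\geq MA$, put
\[
y_j=Q(s_j),\qquad s_{j+1}=s_j-b(y_j).
\]
We have $y_j<x$. Otherwise the single step $(x,\delta v)$ would have cost at most $s_j+A<J(x,v)$. Therefore $s_{j+1}>0$. The process stops after $m\geq0$ steps, at $\ell=s_{m+1}\in(0,L]$.

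\emph{Step 2: the small jumps.} We claim that there is a cascade $\mathcal C$ with cost at most $\ell$ and variance at most $v$, whose height $H_0$ satisfies
\begin{equation}\label{base}
\psi(a)\leq2e^{K-\ell},\qquad\text{where }a=(1+\delta)H_0+3\delta x .
\end{equation}
If $\ell\leq K$, the empty cascade works trivially. If $\ell\leq b(x)$, it works by (\ref{ds}). In the remaining case $b(Q(\ell))<MA$, so $Q(\ell)\leq Uv/x$. By (\ref{Jb}),
\[
Q(\ell)\leq\ell Q(\ell)/K\leq\delta x .
\]
Lemma \ref{dual} provides $\mathcal C$ with $G(\ell,v)\leq H_0+\delta x$. Since $\psi(a)\leq P_S(a,v)$, Lemma \ref{small} gives (\ref{base}).

Now use Lemma \ref{iter} with $d_j=\delta y_j$, so that $q_j\leq e^{-b(y_j)-1}$. As $\mu v=\delta x$, we obtain
\begin{equation}\label{lad}
P_S\Big(4\delta x+(1+\delta)\Big(H_0+\sum_jy_j\Big),v\Big)\leq\sum_{j=1}^me^{-L-(j-1)}+2e^{K-L}\leq4e^{K-L}.
\end{equation}

\emph{Step 3: comparison with $J$.} Apply Lemma \ref{thin} with $x_j=y_j$ and $c_j=b(y_j)$. List the steps $(y_j,\delta vy_j/x)$, $j\in\mathcal K$, followed by those of $\mathcal C$. By (\ref{cmp}), this cascade has cost at most $L+MA<J(x,v)$. Its height $H$ is at least $(1-\delta)(H_0+\sum_jy_j)$, and its variance is at most $v+\delta vH/x$.

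Suppose that $H\geq(1+\delta)x$, and put $\vartheta=x/H$. Replacing each step $(y,w)$ by $(\vartheta y,\vartheta^2w)$ does not increase the cost. The new cascade has height $x$ and variance at most $(\vartheta^2+\delta\vartheta)v\leq v$. This contradicts the definition of $J$. Hence $H<(1+\delta)x$, and (\ref{lad}) implies (\ref{goal}).\hfill\qed

\medskip
\noindent\emph{Proof of the lower bound.} Fix an integer $M\geq2$, and now put $K=(18M)^3$ and $A=18K^{2/3}=K/M$. Take a cascade with finite cost $L$, height at least $x$ and variance at most $v$. It suffices to construct a martingale satisfying (\ref{dom}), $\langle S\rangle_n\leq v$ and
\begin{equation}\label{low}
\PP\big(S_n\geq(1-1/M)x\big)\geq e^{-L-5K}.
\end{equation}

Divide the indices $1,2,\dots$ into consecutive blocks $B_1,\dots,B_\nu$, closing a block as soon as $c_b=\sum_{j\in B_b}I_j$ reaches $K$. Only $B_\nu$ may have $c_b<K$. Apply Lemma \ref{thin} to $B_1,\dots,B_{\nu-1}$, with $x_b$ equal to the height of $B_b$. Keep the selected blocks and $B_\nu$. Their total height is at least $(1-1/M)x$.

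To each kept block we attach two independent \emph{trials}. The first is the increment (\ref{two}) for the largest index of the block. The second is the martingale of Lemma \ref{group} for the other indices, and is omitted if there are none. A trial \emph{succeeds} if its final value is at least the sum of its $y_j$. Both trials succeed with probability at least $e^{-c_b-A}$. The second alone succeeds with probability at least $e^{-2K}$.

Arrange the blocks in time by decreasing $b$, and number the trials $l=1,\dots,N$ in time order. Let $p_l$ be the success probability of trial $l$, and let $z_l$ be its largest $y_j$. For both kinds of trial, the probability of having a positive increment is at most $e^{2K}p_l$. Define
\[
\pi_0=1,\qquad\pi_l=\min\{\pi_{l-1}p_l,\ e^{-2K-R(z_l)}\}.
\]
If all earlier trials have been run and have succeeded, run trial $l$ with probability $\pi_l/(\pi_{l-1}p_l)$, using an independent coin. Once a trial fails or is not run, all later increments are zero. This defines a martingale with $\langle S\rangle_n\leq v$, in which the first $l$ trials succeed with probability $\pi_l$.

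To check (\ref{dom}), let $l$ be the first trial with $z_l\geq t$. If there is none, then $\xi^*<t$. Otherwise, on $\{\xi^*\geq t\}$, trial $l$ is run and has a positive increment. Thus
\[
\PP(\xi^*\geq t)\leq(\pi_l/p_l)\,e^{2K}p_l\leq e^{-R(z_l)}\leq\PP(Y\geq t).
\]

Finally, $\pi_N$ is the smallest of the numbers $\prod_lp_l$ and $e^{-2K-R(z_l)}\prod_{i>l}p_i$, $1\leq l\leq N$. By Lemma \ref{thin}, the first is at least $e^{-L-K-A}$. If trial $l$ belongs to $B_b$, the definition of the cost and Lemma \ref{thin} give
\[
R(z_l)\leq L-\sum_{b'<b}c_{b'},\qquad\prod_{i>l}p_i\geq\exp\Big\{-\sum_{b'<b}c_{b'}-3K\Big\}.
\]
Hence $\pi_N\geq e^{-L-5K}$, which proves (\ref{low}).\hfill\qed

\section{Proofs of Theorem \ref{quant} and Corollary \ref{weib}}\label{s6}

\noindent\emph{Proof of Theorem \ref{quant}.} By Lemma \ref{dual} and Theorem \ref{main} with $\varepsilon/3$, it remains to show that a cascade with cost at most $L$ and variance at most $v$ has height at most $G(L,v)+Q(L)$.

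Put $s_j=L-\sum_{i<j}I_i$, so that $y_j\leq Q(s_j)$ and $s_{m+1}\geq0$. Let $\mu$ be the minimizer in (\ref{G}). Set $f(s)=\kappa(\mu,Q(s\wedge L))$ and $h=Q(L)/f(L)$. By (\ref{leg}), $y_j\leq\mu v_j+I_jf(s_j)$. Since $y/\kappa(\mu,y)$ increases in $y$, also $y_j\leq hf(s_j)$. Therefore
\[
y_j\leq\mu v_j+(h\wedge I_j)f(s_j).
\]
The intervals $(s_j-h\wedge I_j,\,s_j]$ are disjoint subsets of $(0,L]$, and $f(s_j)\leq f(s+h)$ on the $j$-th one. Hence
\[
\sum_jy_j\leq\mu v+\int_0^Lf(s+h)ds\leq\mu v+\int_0^Lf(s)ds+hf(L),
\]
and the right side equals $G(L,v)+Q(L)$.\hfill\qed

\medskip
\noindent\emph{Proof of Corollary \ref{weib}.} The function $\chi(w)=G_0(1,w)$ is concave, hence continuous. Since $\kappa(\mu,ay)=a\kappa(a\mu,y)$,
\begin{equation}\label{scal}
G_0(L,v)=L^{1/\alpha}\chi(vL^{1-2/\alpha}).
\end{equation}
For $a\geq1$ we have $\int_0^{aL}\kappa(\mu,s^{1/\beta})ds\geq a\int_0^L\kappa(\mu,s^{1/\beta})ds$ and $\sqrt a\,\kappa(\mu,y)\geq\kappa(\mu/\sqrt a,y)$. Thus
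\begin{equation}\label{grow}
G_0(aL,v)\geq\sqrt a\,G_0(L,v).
\end{equation}
Together with (\ref{Gb}), these relations show that $\Lambda$ is well defined and that $\Lambda\to\infty$.

By dominated convergence, $\int_0^1\kappa(\mu,s^{1/\beta})ds\sim\alpha/\log\mu$ as $\mu\to\infty$. It follows that
\begin{equation}\label{chi}
\chi(w)\sim\alpha/\log(1/w),\qquad w\to0 .
\end{equation}
Indeed, for the upper bound take $\mu=1/(w\log^2w)$. For the lower bound, keep only the integral when $\mu\leq1/w$, and only the term $\mu w$ otherwise.

As $x\geq G_0(\Lambda,1)$, relations (\ref{scal}) and (\ref{chi}) give $\Lambda^{1/\beta}=o(x)$. Here $Q(s)=(s+\log D)^{1/\beta}$. Hence $Q(2\Lambda)=o(x)$ and
\[
G_0(L,v)\leq G(L,v)\leq G_0(L+\log D,v).
\]
Fix $\delta\in(0,1)$. By (\ref{grow}),
\[
G((1-\delta)\Lambda,v)\leq(\sqrt{1-\delta}+o(1))x,\qquad G((1+\delta)\Lambda,v)\geq\sqrt{1+\delta}\,x .
\]
Apply Theorem \ref{quant} with $L=(1\pm\delta)\Lambda$ and a small $\varepsilon$, and then let $\delta\to0$. This gives $-\log\Pi(x,v)\sim\Lambda$.

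Put $w=v\Lambda^{1-2/\alpha}$ and $z=x^{2-\alpha}/v$. Then $z=\chi(w)^{2-\alpha}/w$ and $\sqrt{2w}\leq\chi(w)\leq\sqrt{2w}+1$. If $z\to0$, then $w\to\infty$, and so $x\sim\sqrt{2v\Lambda}$. If $z\to\infty$, then $w\to0$. In that case (\ref{chi}) gives $\log z\sim\log(1/w)$ and $x\sim\alpha\Lambda^{1/\alpha}/\log z$.\hfill\qed

\section{Proofs of Theorems \ref{ldp}--\ref{thr}}\label{s7}

Only large values of $t$ matter. After restricting $r$ and lowering it on a bounded interval, we may assume that it maps some $[t_0,\infty)$, $t_0\geq2$, increasingly onto $[0,\infty)$. For a given member of $\mathcal M(r)$, we may also assume that the tail bound holds for all $t\geq t_0$.

All the stationary models come from the following lemma. Put
\[
t_k=e^{\sqrt k},\qquad h_k=\log(4t_k\log t_k).
\]

\begin{lemma}\label{stat}
Assume $r(t)/\log t\to\infty$. For all large $k$, let $m_k$ be an integer with $1\leq m_k\leq r(t_k)/h_k$, and put
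\[
y_{k,j}=r^{-1}\big(r(t_k)-(j-1)h_k\big),\qquad H_k=\sum_{j=1}^{m_k}y_{k,j}.
\]
There are a stationary model in $\mathcal M(r)$ and a constant $c>0$ with the following property. If $x>0$ and $k=k(n)$ satisfies $nx+2n^{2/3}\leq H_k=O(n)$, then for all large $n$,
\[
\PP(S_n\geq nx)\geq c\,nk^{-2}e^{-r(t_k)} .
\]
\end{lemma}

\noindent\emph{Proof.} We concatenate independent copies of the following \emph{cycle}. It begins with one increment equal to $\pm1$ with equal probabilities. Next, each large $k$ is selected with probability $w_k=1/(10k^2)$, and with the remaining probability the cycle ends. Given $k$, the cycle continues with probability $\exp\{m_kh_k-r(t_k)\}$. It then runs the stages $j=m_k,\dots,1$, and ends at the first failed stage or after stage $1$.

In stage $j$, write $y=y_{k,j}$. A coin first decides whether the stage fails at once. If it does not, we draw at most $T=\lceil y/\log t_k\rceil$ increments, stopping at the first nonzero one. Each equals $y$ or $-y$ with probability $1/(2y^2)$ each, and $0$ otherwise. The stage succeeds if $+y$ is drawn. Since $y\leq t_k$,
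\[
\tfrac12\big(1-(1-y^{-2})^T\big)\geq\tfrac12\big(1-e^{-1/(t_k\log t_k)}\big)\geq e^{-h_k}.
\]
So the coin can be chosen to make the success probability of the stage exactly $e^{-h_k}$. Coins and selections take no time.

A cycle selects $k$ and succeeds in stage $j$ with probability $w_ke^{-r(y_{k,j})}$. The expected number of increments drawn in that stage is therefore $2y_{k,j}^2w_ke^{-r(y_{k,j})}$. For each $k$, the numbers $r(y_{k,j})$ are positive and spaced by $h_k\geq1$. Also $y^2\leq Ce^{r(y)/2}$. Hence the mean length of a cycle is finite. For $t\geq t_0$, the expected number of increments in a cycle that are at least $t$ is at most
\[
\sum_kw_k\frac{e^{-r(t)}}{1-e^{-1}}\leq e^{-r(t)} .
\]

Let $\zeta_i$ describe the position of the next increment $\xi_{i+1}$ in its cycle. It equals $o$ if that increment begins a cycle, and otherwise records $k$, $j$ and the number of the draw. On the states that occur, $(\zeta_i,\xi_i)$ is an irreducible positive recurrent Markov chain. Take its stationary version, which is ergodic, with its natural filtration. Then $\pi=\PP(\zeta_0=o)$ is the reciprocal of the mean cycle length, and the cycle formula gives $\PP(\xi_1\geq t)\leq\pi e^{-r(t)}$. Every conditional law of an increment is symmetric with variance one. We have obtained a stationary model in $\mathcal M(r)$.

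For $0\leq i<n/2$, let $A_i$ be the event that $\zeta_i=o$, that $\max_{l\leq i}|S_l|\leq n^{2/3}$, and that the next cycle selects $k$ and succeeds in all stages. By Kolmogorov's inequality,
\[
\PP(A_i)\geq(\pi-n^{-1/3})w_ke^{-r(t_k)} .
\]
Since $y_{k,j}\geq r^{-1}(h_k)\to\infty$, we have $m_k=o(H_k)$. The length of that cycle is thus at most $1+m_k+H_k/\log t_k=o(n)$. For large $n$, it ends on $A_i$ at a stopping time $\tau\leq n$ with
\[
S_\tau\geq H_k-1-n^{2/3}\geq nx+n^{2/3}-1>n^{2/3}.
\]
In particular, the events $A_i$ are disjoint. By the conditional Chebyshev inequality, $\PP(S_n\geq nx\,|\,A_i)\geq1/2$ for large $n$. Summing over $i$ proves the lemma.\hfill\qed

\medskip
\noindent\emph{Proofs of Theorems \ref{ldp} and \ref{logn}.} Let $t\to\infty$ and $h\sim\log t$. Put $m=\lfloor r(t)/h\rfloor$ and $y_j=r^{-1}(r(t)-(j-1)h)$. We claim that
\begin{equation}\label{gam}
\sum_{j=1}^my_j\sim\Gamma(t):=\begin{cases}
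\alpha t^{1+\beta}/\log t&\text{in Theorem \ref{ldp}},\\
t/(1-e^{-\sigma^2})&\text{in Theorem \ref{logn}}.
\end{cases}
\end{equation}
In the first case $r^{-1}(s)\sim s^{1/\beta}$, and the sum is equivalent to $h^{-1}\int_0^{r(t)}s^{1/\beta}ds$. In the second case $r^{-1}(s)\sim e^{\sigma\sqrt{2s}}$. Then $y_j/t\to e^{-\sigma^2(j-1)}$ for each $j$, and concavity of the square root gives $y_j/t\leq Ce^{-\sigma^2(j-1)/2}$. Dominated convergence proves the claim.

For the upper bounds, fix $\delta\in(0,1)$ and define $t$ by $\Gamma(t)=(1-\delta)nx$. Apply Theorem \ref{multi} with $v=n$, the above $y_j$, and
\[
\mu=1/\log t,\qquad d_j=d=t/\log^2t,\qquad h=\log(1+\mu d).
\]
In both cases $\mu n+md=o(n)$, and $q_j\leq e^{-h}$. Thus for large $n$,
\begin{equation}\label{up}
\PP\Big(\max_{k\leq n}S_k\geq nx\Big)\leq(mn+e^h)e^{-r(t)} .
\end{equation}
In the first case, the prefactor is at most a power of $n$, and $t^{1+\beta}\sim(1-\delta)\beta^{-1}xn\log n$. Hence $r(t)\sim((1-\delta)\beta^{-1}xn\log n)^\alpha$. In the second case, the prefactor is $O(n\log n)$, and
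\[
r(t)=r\big((1-e^{-\sigma^2})nx\big)+\big(\sigma^{-2}\log(1-\delta)+o(1)\big)\log n .
\]
Letting $\delta\to0$ gives both upper bounds.

For the lower bounds, apply Lemma \ref{stat} with $m_k=\lfloor r(t_k)/h_k\rfloor$. By (\ref{gam}), $H_k\sim\Gamma(t_k)$, and so $H_{k+1}\sim H_k$. The smallest $k$ with $H_k\geq nx+2n^{2/3}$ therefore satisfies $\Gamma(t_k)\sim nx$ and $k=O(\log^2n)$. The above expressions for $r(t)$ then hold for $r(t_k)$ with $\delta=0$, and the lemma gives the matching lower bounds.\hfill\qed

\medskip
\noindent\emph{Proof of Theorem \ref{thr}.} Write $\ell=\log n$ and $z=nx$.

(i) There is $\vartheta\in(0,1)$ such that, for large $n$, we have $tr'(t)\leq\vartheta\ell/\log\ell$ on $[z/\ell^2,z]$. Also $r(z)=o(\ell^2)$. Apply Theorem \ref{multi} with $v=n$, $m=\lfloor\ell\rfloor$, $\mu=x/\ell$, $d_j=z/\ell^2$ and
\[
y_1=z(1-4/\ell),\qquad y_2=z/\ell,\qquad y_j=z/\ell^2\quad(j\geq3).
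\]
Then $\mu n+\sum_j(y_j+d_j)\leq z$ and $q_j\leq q:=\ell^3/(nx^2)$. For large $n$ we get
\[
\PP\Big(\max_{k\leq n}S_k\geq z\Big)\leq ne^{-r(z)}\Big((1-4/\ell)^{-\vartheta\ell/\log\ell}+n^\vartheta q+2n^{2\vartheta}q^2\Big)+q^m .
\]
The bracket tends to one, and $q^m=e^{-(1+o(1))\ell^2}=o(e^{-r(z)})$.

(ii) Choose $\vartheta>1$ with $\rho(t)\geq\vartheta$ for large $t$, and choose $\gamma\in(1/\vartheta,1)$. Then $r(t)/\log t\to\infty$ and
\[
r(t)-r(t/\log^\gamma t)\geq(\vartheta\gamma-o(1))\log t .
\]
Apply Lemma \ref{stat} with $m_k=2$. Since $h_k\sim\log t_k$, we have $t_k(1+\log^{-\gamma}t_k)\leq H_k\leq2t_k$ for large $k$.

Let $k$ be the largest index with $t_k\leq z(1-\ell^{-\gamma}/2)$. As $t_{k+1}/t_k=1+O(1/\ell)$, it follows that
\[
H_k\geq z\big(1+(\tfrac12+o(1))\ell^{-\gamma}\big)\geq z+2n^{2/3}
\]
for large $n$. Moreover, $k^2=O(\ell^4)$ and $r(z)-r(t_k)\geq\ell^{1-\gamma}/(2\log\ell)$. The lemma gives
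\[
\frac{\PP(S_n\geq z)}{ne^{-r(z)}}\geq c'\ell^{-4}\exp\Big\{\frac{\ell^{1-\gamma}}{2\log\ell}\Big\},
\]
which tends to infinity.\hfill\qed

\section{Proofs of Theorems \ref{reg1} and \ref{reg2}}\label{s8}

We have $\theta_n-\theta=\Phi_n^{-1}\sum_k\phi_k\varepsilon_k$. By independence, we may condition on the design and treat it as deterministic.

\medskip
\noindent\emph{Proof of Theorem \ref{reg1}.} The differences $\xi_k=\pm\phi_k\varepsilon_k/\sqrt{\Phi_n}$ satisfy $\langle S\rangle_n\leq V$ and $\EE[|\xi_k|^p]\leq B|\phi_k|^p/\Phi_n^{p/2}$. Apply Corollary \ref{fn} and integrate over the design.\hfill\qed

\medskip
\noindent\emph{Proof of Theorem \ref{reg2}.} Let $\xi_k=\pm\phi_k\varepsilon_k$. The function $t^2e^{-t^\beta}$ decreases for $t^\beta\geq2/\beta$. For such $t$,
\[
\PP(\xi^*\geq t)\leq B\sum_{k:\,\phi_k\neq0}\exp\{-(t/|\phi_k|)^\beta\}\leq B\Phi_ne^{-t^\beta}.
\]
The resulting bound holds for all $t>0$ once $BN\geq e^{2/\beta}$. Hence the conditional probability of $\{\pm(\theta_n-\theta)\geq x\}$ is at most $\Pi(x\Phi_n,V\Phi_n)$, with $D=B\Phi_n$ in Corollary \ref{weib}. Since $(1-\alpha)/\alpha=1/\beta$, that corollary gives
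\[
-\log\Pi(x\Phi_n,V\Phi_n)\sim\Big(\frac x\beta\Phi_n\log\Phi_n\Big)^\alpha,\qquad\Phi_n\to\infty .
\]
As $\Phi_n\geq N$, the upper bound follows. For the last assertion, take as noise the stationary model of Theorem \ref{ldp} with $r(t)=t^\beta+t^{\beta/2}$.\hfill\qed

\begin{thebibliography}{99}

\bibitem{B73} Burkholder, D. L., 1973. Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 19--42.

\bibitem{DDS} Denisov, D., Dieker, A. B. and Shneer, V., 2008. Large deviations for random walks under subexponentiality: the big-jump domain. \emph{Ann. Probab.} 36, 1946--1991.

\bibitem{DS} Dubins, L. E. and Savage, L. J., 1965. A Tchebycheff-like inequality for stochastic processes. \emph{Proc. Nat. Acad. Sci. USA} 53, 274--275.

\bibitem{F15} Fan, X., 2015. Deviation inequalities for martingales with applications to linear regressions and weak invariance principles. arXiv:1504.03667.

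\bibitem{FG} Fan, X. and Giraudo, D., 2019. Large deviation inequalities for martingales in Banach spaces. arXiv:1909.05584.

\bibitem{FGLa} Fan, X., Grama, I. and Liu, Q., 2012. Hoeffding's inequality for supermartingales. \emph{Stochastic Process. Appl.} 122, 3545--3559.

\bibitem{FGLb} Fan, X., Grama, I. and Liu, Q., 2012. Large deviation exponential inequalities for supermartingales. \emph{Electron. Commun. Probab.} 17, no. 59, 1--8.

\bibitem{Fr} Freedman, D. A., 1975. On tail probabilities for martingales. \emph{Ann. Probab.} 3, 100--118.

\bibitem{FN} Fuk, D. Kh. and Nagaev, S. V., 1971. Probability inequalities for sums of independent random variables. \emph{Theory Probab. Appl.} 16, 643--660.

\bibitem{H84} Haeusler, E., 1984. An exact rate of convergence in the functional central limit theorem for special martingale difference arrays. \emph{Z. Wahrsch. Verw. Gebiete} 65, 523--534.

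\bibitem{Hi} Hitczenko, P., 1990. Best constants in martingale version of Rosenthal's inequality. \emph{Ann. Probab.} 18, 1656--1668.

\bibitem{LV} Lesigne, E. and Voln\'y, D., 2001. Large deviations for martingales. \emph{Stochastic Process. Appl.} 96, 143--159.

\bibitem{MF} Mollenhauer, M. and Fiedler, C., 2025. Fuk--Nagaev inequality in smooth Banach spaces: optimum bounds for distributions of heavy-tailed martingales. arXiv:2512.10012.

\bibitem{N69} Nagaev, A. V., 1969. Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold. I. \emph{Theory Probab. Appl.} 14, 51--64.

\bibitem{N07} Nagaev, S. V., 2007. On probability and moment inequalities for supermartingales and martingales. \emph{Theory Probab. Appl.} 51, 367--377.

\bibitem{P94} Pinelis, I., 1994. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.

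\bibitem{R17} Rio, E., 2017. About the constants in the Fuk--Nagaev inequalities. \emph{Electron. Commun. Probab.} 22, no. 28.

\end{thebibliography}

\end{document}
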